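\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\pa}[1]{\left(#1\right)}

\title{The Cost of Reaching the Phase Transition in Stochastic Block Models\\ with more than $\sqrt n$ Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Stochastic Block Model with $n$ nodes, $K\geq\sqrt n$ communities, and connection probabilities $q=n^{-1/r}$ and $q+\lambda$. Efficient recovery is believed to start at $\lambda_c=q^{1-\log_n K}$. For rational $r$, Carpentier, Giraud and Verzelen~\cite{CGV2} reach this threshold by counting blow-ups of cycles. Their procedure reads the whole graph, and its degree grows with the denominator of $r$. We determine how far these two costs can be lowered.

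Our main result gives, up to logarithmic factors, the threshold for recovery from $mn$ non-adaptively chosen entries of the adjacency matrix, for every $K\le m\le n$. Above it, a polynomial-time algorithm reading $m$ rows recovers all the communities. Below it, low-degree polynomials fail for every choice of entries. Unlike $\lambda_c$, this threshold depends on $\lfloor r\rfloor$ and $\lceil r\rceil$. For $K=n^k$ with $1/2<k<1$, a dichotomy follows. If $r$ is an integer, then $\lambda_c$ is reached from a polynomially small fraction of the matrix, with a statistically optimal number of entries. Otherwise, low-degree polynomials need $n^{2-o(1)}$ entries.

We also compute the exact minimal degree of a successful polynomial when the whole graph is read. It stays bounded near $\lambda_c$ if and only if $r$ is rational.
\end{abstract}

\section{Introduction}

The Stochastic Block Model (SBM) of Holland, Laskey and Leinhardt~\cite{HLL} is the standard test case for clustering the nodes of a network. Each of $n$ nodes receives one of $K$ hidden labels. Two nodes are linked with probability $q+\lambda$ if their labels agree, and with probability $q$ otherwise. For bounded $K$, efficient recovery of the communities is expected to stop at the Kesten--Stigum threshold~\cite{DKMZ}. Lower bounds for low-degree polynomials support this prediction until $K$ approaches $\sqrt n$~\cite{SW,CMSW}.

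Beyond $\sqrt n$ communities, the relevant signal level is
\begin{equation}\label{eq:lc}
\lambda_c=q^{1-\log_n K}.
\end{equation}
Chin, Mossel, Sohn and Wein~\cite{CMSW} discovered it in sparse graphs. Carpentier, Giraud and Verzelen proved that low-degree polynomials fail below it~\cite{CGV1}. They then attained it, up to a logarithmic factor, whenever $q=n^{-1/r}$ with $r>1$ rational~\cite{CGV2}. Cliques suffice for integer $r$, and their construction adjusts to the fractional part of $r$ by adding evenly spread edges, called fasteners, to the blow-up of a cycle. The level~\eqref{eq:lc} is also the log-density threshold for a single planted dense subgraph~\cite{BCCFV,DMW,FS}.

Since~\eqref{eq:lc} is smooth in $r$, one may think that the arithmetic of $r$ matters only to this particular construction. We show that it governs both the amount of data and the degree that are needed. Our contributions are the following.
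\begin{enumerate}
\item Suppose that only $mn$ entries of the adjacency matrix may be read, with $K\le m\le n$, and that they are chosen in advance. Set $\chi=\log_m K$. We prove that, up to logarithmic factors, the threshold becomes $\lambda_c(m)\vee (K/m)$, where
\begin{equation}\label{eq:lcm}
\lambda_c(m)=\min\bigg\{\sqrt q\,\Big(\frac{K^2}{n}\Big)^{\frac{1}{2\lfloor r\rfloor}},\ \ q^{1-\chi}\Big(\frac mn\Big)^{\frac{\chi}{\lceil r\rceil}}\bigg\},
\end{equation}
and the first term is omitted when $r<2$. Theorem~\ref{thm:upper} gives a polynomial-time algorithm, for rational and irrational $r$. Theorem~\ref{thm:lower} gives the matching low-degree lower bound for all sets of entries. The term $K/m$ is information-theoretic.
\item We deduce that, for $K=n^k$ with $1/2<k<1$, reading almost the whole graph is necessary at $\lambda_c$ exactly when $r$ is not an integer (Corollary~\ref{cor:dichotomy}).
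\item When the whole graph is read, we find the exact minimal degree of a successful polynomial (Theorem~\ref{thm:degree}). At $\lambda=n^{\epsilon}\lambda_c$, it is bounded as $\epsilon\to0$ for rational $r$ only, and it equals $\epsilon^{-1/2+o(1)}$ for almost every $r$.
\end{enumerate}

The closest work on limited observations is that of Mardia, Verchand and Wein~\cite{MVW}. They introduced low-degree lower bounds over all non-adaptive query sets, and solved the problem of detecting a planted clique larger than $\sqrt n$. There the trade-off is smooth, and the null distribution has independent entries. Sampling in the SBM has been studied for a bounded number of communities, see for instance~\cite{YP,BMOT}.

Our lower bounds must hold \emph{above} $\lambda_c$, where the results of~\cite{CGV1} do not apply. We use the dual certificate method of Sohn and Wein~\cite{SW}, which was adapted to testing between planted models in~\cite{SGSW}. The new ingredient is an explicit certificate, whose norm can be bounded at every signal level (Proposition~\ref{prop:certificate}).

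\paragraph{Organisation and notation.}
Section~\ref{sec:setting} defines the problem and explains where~\eqref{eq:lcm} comes from. Section~\ref{sec:main} constructs our motifs and states the results. The remaining proofs are in Sections~\ref{sec:proof:upper}--\ref{sec:proof:degree}. We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $\log_m K=\log K/\log m$. Euler's number is $\ee$, while $e$ denotes an edge. The symbol $C_r$ stands for constants depending only on $r$.

\section{Setting and goal}\label{sec:setting}

\subsection{Model, designs and motif counts}

\paragraph{Model.} The labels $z_1,\dots,z_n$ are independent and uniform on $[K]$. A pair $e=\{i,i'\}$ is \emph{internal} if $z_i=z_{i'}$. Given $z$, the entries $Y^*_e$ are independent Bernoulli variables with means $p_e=q+\lambda\one{e\text{ is internal}}$. We set $Y_e=Y_e^*-q$. The parameters are known, and throughout the paper
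\[
\sqrt n\le K\le n,\qquad q=n^{-1/r}\ \text{ with } r>1,\qquad \lambda>0,\qquad q+\lambda\le 1/2 .
\]
In particular $\lambda_c=(K/n)^{1/r}\geq \sqrt q$. In asymptotic statements, $r$ is fixed and $n\to\infty$.

\paragraph{Designs and separation.} A \emph{design} is a set $\Omega$ of pairs, chosen before seeing the graph. Only $(Y_e^*)_{e\in\Omega}$ is observed. Reading $m$ rows of the adjacency matrix is a design with $|\Omega|\le mn$.

Our algorithm recovers the whole partition. Our lower bounds concern the simpler task of comparing two nodes, say $1$ and $2$, and they allow the design to depend on these two nodes. Let $\bbP_=$ and $\bbP_{\neq}$ be the laws conditional on $z_1=z_2$ and on $z_1\neq z_2$. Define
\[
\Sep_D(\Omega)=\sup_f\frac{|\bbE_=f-\bbE_{\neq}f|}{\sqrt{\var_=(f)}},
\]
where $f$ ranges over the non-constant polynomial functions of $(Y^*_e)_{e\in\Omega}$ of degree at most $D$.

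If $\Sep_D(\Omega)=o(1)$, then no such polynomial has a mean gap comparable to its standard deviation, which is the success criterion of~\cite{CGV2}. Failure in the sense of~\cite{CGV1} follows too. Indeed, for $x=\one{z_1=z_2}-1/K$ we have $\bbE[xf]=\bbE[x^2](\bbE_=f-\bbE_{\neq}f)$ and $\bbE[f^2]\geq \var_=(f)/K$, so that
\[
\inf_f\bbE[(f-x)^2]\geq \pa{1-\Sep_D(\Omega)^2}\bbE[x^2].
\]
As usual, such bounds are evidence of computational hardness. They are not lower bounds against all polynomial-time algorithms.

\paragraph{Motif counts.} A \emph{motif} is a connected simple graph $G=(V,E)$ with two distinguished nodes $v_1,v_2$, the \emph{roots}. The other nodes are \emph{free}, and they form the set $V^\circ$. Suppose that the roots are not adjacent. Give the free nodes pairwise disjoint non-empty \emph{pools} $I_v\subseteq[n]\setminus\{1,2\}$, and set
\[
P_G=\sum_\pi\prod_{uv\in E}Y_{\pi(u)\pi(v)},
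\]
where the sum is over the maps with $\pi(v_1)=1$, $\pi(v_2)=2$ and $\pi(v)\in I_v$ for $v\in V^\circ$. As in color-coding~\cite{AYZ}, the pools make every such map injective. Since $G$ is connected and $\bbE[Y_e|z]=\lambda\one{e\text{ is internal}}$,
\begin{equation}\label{eq:mean}
\bbE_{\neq}P_G=0,\qquad \mu_G:=\bbE_=P_G=\lambda^{|E|}\prod_{v\in V^\circ}\frac{|I_v|}{K}.
\end{equation}

\subsection{The threshold for a budget of $mn$ entries}

From now on, $m$ is an integer in $[K,n]$, and
\[
\chi=\log_m K\in[1/2,1],\qquad Q_j=nq^j=n^{1-j/r}.
\]

We start with a heuristic, which is not used in the proofs. Suppose that $m$ rows are read. No entry between two unread nodes is seen. An unread node is therefore useful only as a common neighbor of some number $j\geq2$ of read nodes, and $j$ is an integer. A set of $j$ read nodes has about $Q_j$ common neighbors by chance, and about $n\lambda^j/K$ more if it lies in one community. When $Q_j\geq1$, this excess should beat the fluctuation $Q_j^{1/2}$. When $Q_j\le1$, the common neighborhoods form a $j$-uniform hypergraph on $m$ nodes with background density $Q_j$. The analogue of~\eqref{eq:lc} then asks for an excess of $Q_j^{1-\chi}$.

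Accordingly, define $\lambda_j$ and $\lambda_c(m)$ by
\begin{equation}\label{eq:lj}
\frac{n\lambda_j^{\,j}}{K}=Q_j^{1/2}\vee Q_j^{1-\chi}=\begin{cases}Q_j^{1/2}&\text{if }j\le r,\\ Q_j^{1-\chi}&\text{if }j\geq r,\end{cases}
\qquad\qquad \lambda_c(m)=\min_{j\in\{2,3,\dots\}}\lambda_j .
\end{equation}
For $j\le r$, we get $\lambda_j=\sqrt q\,(K^2/n)^{1/(2j)}$, which is non-increasing in $j$. For $j\geq r$, we get $\lambda_j=q^{1-\chi}(m/n)^{\chi/j}$, which is non-decreasing in $j$. Hence this definition agrees with~\eqref{eq:lcm}. A fractional value $j=r$ would give $\lambda_c$ for every $m$. Our goal is to prove that $\lambda_c(m)$ is achievable, and that no other design or polynomial avoids the rounding of $r$.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[(a)] $\lambda_c(m)\geq\lambda_c$, with equality if $m=n$ or if $r$ is an integer.
\item[(b)] If $mnq^2\le 1$, then $\lambda_c(m)\le K/\sqrt{mn}\le K/m$.
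\item[(c)] If $mnq^2\geq1$, then $Q_{\lceil r\rceil}\geq 1/m$, and $q\,(\lambda_c(m)/q)^{\bar t}\le1$ for $\bar t=\log_K\sqrt{mn}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $n\lambda_c^{\,j}/K=Q_j^{1-\log_nK}$ and $1-\chi\le1-\log_nK\le1/2$. So $\lambda_j\geq\lambda_c$ for all $j$. In both listed cases, equality holds at $j=\lceil r\rceil$.

(b) Here $Q_2\le1/m$, so $\lambda_2^2\le (K/n)m^{\chi-1}=K^2/(mn)$.

(c) Let $j=\lceil r\rceil$. If $j=2$, the first claim is the assumption. If $j\geq3$, then $Q_j\geq q\geq n^{-1/2}\geq1/m$. Thus $y=\log(1/Q_j)$ lies in $[0,\log m]$. Since $(\lambda_j/q)^j=(m/Q_j)^\chi$,
\[
j\bar t\,\log\frac{\lambda_j}{q}=\frac{\log(mn)}{2\log m}\,(\log m+y)\le\log n+y=j\log\frac1q .
\]
The inequality holds because both sides are affine in $y$, and it is true at $y=0$ and at $y=\log m$. We conclude with $\lambda_c(m)\le\lambda_j$.
\end{proof}

\section{Main results}\label{sec:main}

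\subsection{Construction of the hub motifs}

Fix integers $j\geq2$ and $\ell\geq1$, and let $M=\ell+j-2$. Fix $\rho>1$ such that $\rho M$ is an integer. The \emph{hub motif} $G_{j,\ell,\rho}$ is a bipartite graph between \emph{row nodes} and \emph{column nodes}. It can be counted from the rows into which its row nodes are mapped.

The row nodes are the two roots, a set $H$ of $j-2$ \emph{hubs}, and a \emph{chain} $u_1,\dots,u_\ell$. So there are $M$ free row nodes. Every column node has degree $j$: it is adjacent to all the hubs and to two other row nodes, called its \emph{ends}. Set
\[
F_0=0,\qquad F_t=\lfloor\rho(j-2)+(\rho-1)t\rfloor+1\quad\text{for }1\le t\le\ell .
\]
The column nodes are of two kinds.
\begin{itemize}
\item For each $t<\ell$, there is one \emph{link}, with ends $u_t$ and $u_{t+1}$.
\item For each $t\le\ell$, there are $F_t-F_{t-1}$ \emph{fasteners}, whose ends are $u_t$ and a root. One fastener of $u_\ell$ ends at $v_2$. All the other fasteners end at $v_1$.
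\end{itemize}
The even spreading of the fasteners is borrowed from~\cite{CGV2}. We have $F_\ell=\rho M-\ell+1\geq2$ and $F_\ell>F_{\ell-1}$. Hence the motif is well defined and connected, and it has exactly $\rho M$ column nodes.

\begin{proposition}\label{prop:hub}
The motif $G_{j,\ell,\rho}$ has the following properties.
\begin{itemize}
\item[(a)] For any set $B$ of free row nodes, at most $\rho|B|$ column nodes have all their neighbors in $B\cup\{v_1,v_2\}$.
\item[(b)] Delete a set $C$ of edges. If $c'$ of the resulting components contain a row node but no root, then at least $\rho c'$ column nodes are incident to $C$.
\end{itemize}
\end{proposition}

\subsection{Counting hub motifs}

Assume first that $mnq^2\geq1$. Let $j\geq 2$ be an element of $\{\lfloor r\rfloor,\lceil r\rceil\}$ with $\lambda_j=\lambda_c(m)$. For $n$ large, we choose the other parameters as follows.

\smallskip
\noindent\textbf{Case A: $j\le r$.} Take $\ell=1$ and $\rho=\lceil\log n\rceil$.

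\smallskip
\noindent\textbf{Case B: $j>r$.} Take $\ell$ such that $M=\lceil\log n\rceil$, and
\[
\rho=\frac{\lfloor\rho_0M\rfloor+1}{M},\qquad\text{where }\rho_0=\frac{\log m}{\log(1/Q_j)} .
\]
Here $\rho_0\le r/(j-r)$, and $\rho_0\geq1$ by Lemma~\ref{lem:facts}(c).

\smallskip
If $mnq^2<1$, we choose the motif as if $q$ were equal to $(mn)^{-1/2}$. This gives Case B with $j=2$ and $\rho_0=1$. In all cases $|V^\circ|\le C_r\log n$.

\begin{proposition}\label{prop:variance}
Let $G$ be the hub motif with these parameters, and let $L\geq1$. Suppose that the pools of its row nodes have size at least $m/L$, and those of its column nodes at least $n/L$. If
\[
\lambda\geq\Gamma\pa{\lambda_c(m)\vee\frac Km}\qquad\text{with}\qquad\sqrt\Gamma\geq17\,\ee\,2^j\,|V^\circ|\,L,
\]
then $\var_=(P_G)\vee\var_{\neq}(P_G)\le\mu_G^2/16$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $n\geq C_r$, and assume that
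\[
\lambda\geq\log^7(n)\pa{\lambda_c(m)\vee\frac Km}.
\]
There is an algorithm that reads only the first $m$ rows of $Y^*$, uses $O(n^{\lceil r\rceil+4})$ arithmetic operations, and outputs the exact partition of all $n$ nodes with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Let $\Gamma=\log^7n$, $T=\lceil24\log n\rceil$ and $L=8T|V^\circ|$. Since $|V^\circ|L\le C_r\log^3n$, the condition on $\Gamma$ in Proposition~\ref{prop:variance} holds for large $n$.

\emph{Clustering the first $m$ nodes.} Consider two of them, say $1$ and $2$. Choose $T$ systems of pools, with all the pools disjoint and avoiding $\{1,2\}$. The row pools are subsets of $[m]$ of size $\lceil m/L\rceil$, and the column pools have size $\lceil n/L\rceil$. There is room for them, because $m\geq\sqrt n\geq L$ and $T|V^\circ|=L/8$. The $T$ resulting counts use only the first $m$ rows.

As in~\cite{CGV2}, we take a majority vote: we declare $z_1=z_2$ if more than half of the counts exceed $\mu_G/2$. Given $(z_1,z_2)$, the counts are independent, and their law depends only on whether $z_1=z_2$. By~\eqref{eq:mean} and Chebyshev's inequality, each vote is wrong with probability at most $1/4$. By Hoeffding's inequality, the decision is wrong with probability at most $\ee^{-T/8}\le n^{-3}$. So all the pairs in $[m]$ are classified correctly with probability at least $1-1/(2n)$.

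\emph{Clustering the other nodes.} Let $S_1,\dots,S_K$ be the intersections of the communities with $[m]$. Since $m/K\geq\Gamma$, they all have size at least $m/(2K)$, except with probability $n\ee^{-\Gamma/8}$. Condition on such labels. For $i>m$, the sum $\sum_{u\in S_a}Y_{iu}$ has mean $|S_a|\lambda\one{z_i=a}$. Its variance is at most $2|S_a|\lambda$, because $q\le\lambda$. By Bernstein's inequality, it deviates from its mean by $|S_a|\lambda/2$ or more with probability at most $2\ee^{-|S_a|\lambda/18}\le2\ee^{-\Gamma/36}$. Thresholding these sums at $|S_a|\lambda/2$ therefore places every node correctly, except with probability $o(1/n)$.

\emph{Running time.} Fix the images of the roots and of the hubs. Summing a column node over its pool gives a function of its two ends, which can be tabulated in time $O(n^3)$. The sum over the chain then takes $\ell$ matrix-vector products. The total cost is at most $C_rn^{j+3}\log^2n$.
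\end{proof}

\subsection{Lower bound for all designs}

Call a motif \emph{reduced} if all its free nodes have degree at least $2$. Its roots may be adjacent. Let $\mathcal G_D$ be the set of reduced motifs with at most $D$ edges, up to isomorphisms fixing each root. Let $N_\Omega(G)$ be the number of injections $V\to[n]$ that send $v_1$ to $1$, $v_2$ to $2$, and every edge into $\Omega$. The next bound requires no upper bound on $\lambda/\lambda_c$.

\begin{proposition}\label{prop:certificate}
For each $G\in\mathcal G_D$, choose any exponents $t_v\in[1,2]$ for $v\in V^\circ$. Set $t_{v_1}=t_{v_2}=1$, and $t_e=t_u\vee t_v$ for each edge $e=uv$. Then, for every design $\Omega$,
\begin{equation}\label{eq:master}
\Sep_D(\Omega)^2\le\sum_{G\in\mathcal G_D}(2D^2)^{|E|}\,N_\Omega(G)\prod_{v\in V^\circ}K^{-t_v}\prod_{e\in E}q\Big(\frac\lambda q\Big)^{t_e}.
\end{equation}
\end{proposition}

Choosing the exponents according to the shape of $G$ gives the converse of Theorem~\ref{thm:upper}.

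\begin{theorem}\label{thm:lower}
Assume that $mnq^2\geq1$. Let $D\geq1$ and $\delta\in(0,1]$. If
\[
\lambda\le\frac{\delta}{24D^3}\,\lambda_c(m),
\]
then $\Sep_D(\Omega)^2\le\delta$ for every design with $|\Omega|\le mn$.
\end{theorem}

The condition $mnq^2\geq1$ is automatic for $r\geq4/3$. When it fails, Lemma~\ref{lem:facts}(b) shows that the threshold of Theorem~\ref{thm:upper} is $K/m$. This term cannot be improved even with unlimited computation.

\begin{proposition}\label{prop:info}
Let $|\Omega|\le mn$. Let $\Delta_{ii'}$ be the total variation distance between the laws of $(Y^*_e)_{e\in\Omega}$ given $z_i=z_{i'}$ and given $z_i\neq z_{i'}$. The average of $\Delta_{ii'}$ over all pairs is at most $8\lambda m/K$. In particular, if $\lambda=o(K/m)$, then no procedure recovers the partition with probability tending to one.
\end{proposition}

\begin{proof}
Write $Y_e^*=\one{\xi_e\le p_e}$ with independent uniform variables $\xi_e$. Couple the two laws by changing only $z_{i'}$. An entry $e$ changes only if $i'\in e$, $\xi_e\in(q,q+\lambda]$, and $e$ is internal for one of the two labelings. Hence
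\[
\Delta_{ii'}\le\lambda\one{\{i,i'\}\in\Omega}+2\lambda\deg_\Omega(i')/K .
\]
The average is at most $2\lambda m/(n-1)+4\lambda m/K\le8\lambda m/K$.

Now suppose that a procedure fails with probability $\eta$. The proportion $R$ of internal pairs satisfies $\bbE[(KR)^2]\le2$, by pairwise independence. So the failure probability given $z_i=z_{i'}$, averaged over the pairs, is $\bbE[KR\,\one{\text{failure}}]\le\sqrt{2\eta}$. Given $z_i\ne z_{i'}$, it is at most $2\eta$. Thus $1-\sqrt{2\eta}-2\eta\le8\lambda m/K$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $K=n^{k+o(1)}$ with $1/2<k<1$, and let $\log^7(n)\lambda_c\le\lambda\le n^{o(1)}\lambda_c$.
\begin{itemize}
\item[(a)] If $r$ is an integer, then exact recovery is possible in polynomial time from
\[
n\,\lceil\log^7(n)K/\lambda\rceil=n^{2-(1-k)(1-1/r)+o(1)}
\]
entries. Up to the logarithmic factor, no procedure can use a smaller design.
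\item[(b)] If $r$ is not an integer, then for every $\epsilon>0$ there is $c>0$ such that $\Sep_{D}(\Omega)\to0$, uniformly over $D\le n^c$ and $|\Omega|\le n^{2-\epsilon}$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:facts}(a), Theorem~\ref{thm:upper} and Proposition~\ref{prop:info}. For (b), we may decrease $\epsilon$ so that $m=\lceil n^{1-\epsilon}\rceil$ satisfies $m\geq K$ and $mnq^2\geq1$. The ratio $(\lambda_j/\lambda_c)^j$ equals $Q_j^{\log_nK-1/2}$ for $j=\lfloor r\rfloor$, and $Q_j^{\log_nK-\chi}$ for $j=\lceil r\rceil$. Both exceed a fixed positive power of $n$. So $\lambda\le n^{-4c}\lambda_c(m)$ for some $c>0$ and all large $n$, and Theorem~\ref{thm:lower} applies with $\delta=24n^{-c}$.
\end{proof}

The required budget can also jump as the signal varies. Take $K=n^{2/3}$, $q=n^{-4/9}$ and $\lambda=n^{-b}$, so that $\lambda_c=n^{-4/27}$. The results above locate the critical number of entries at
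\[
n^{1+2/(6-27b)+o(1)}\quad\text{for }\tfrac5{36}<b<\tfrac4{27},\qquad\qquad n^{5/3+b+o(1)}\quad\text{for }0<b<\tfrac5{36}.
\]
As the signal grows past $n^{-5/36}$, the exponent drops from $68/36$ to $65/36$. Whether adaptive queries lower these budgets is left open.

\subsection{The minimal degree}

Let now $\Omega$ be the set of all pairs. Suppose that $K=n^{k+o(1)}$ and $\lambda=n^{-b+o(1)}$, with $1/2<k<1$ and $0<b\le(1-k)/r$. The value $b=(1-k)/r$ corresponds to $\lambda_c$. Set
\[
r_-=\frac{2k-1}{1/r-2b},\qquad r_+=\frac{1-k}{b},
\]
so that $r_-\le r\le r_+$. With $\min\emptyset=\infty$, define
\[
D^*=\min\Big\{d\in\mathbb N:\ \text{some integer }h\geq1\text{ satisfies } h<d<\tbinom{h+2}{2}\text{ and } r_-<\frac dh<r_+\Big\}.
\]

\begin{theorem}\label{thm:degree}
Assume that $r_-$ and $r_+$ are irrational, which excludes countably many values of $b$.
\begin{itemize}
\item[(a)] For every fixed $D<D^*$, we have $\Sep_D(\Omega)\to0$.
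\item[(b)] If $D^*<\infty$, then some motif count of degree $D^*$ satisfies $\var_=(P_G)\vee\var_{\neq}(P_G)=o(\mu_G^2)$. Majority votes of such counts recover the partition with probability at least $1-1/n$, for $n$ large.
\end{itemize}
\end{theorem}

For $\lambda=n^\epsilon\lambda_c$, both $r-r_-$ and $r_+-r$ are of order $\epsilon$ as $\epsilon\to0$. The behavior of $D^*$ is thus set by the rational approximations of $r$.
\begin{itemize}
\item If $r$ is rational, then $D^*=rh$ for all small $\epsilon>0$, where $h$ is the least positive multiple of the denominator of $r$ with $h\geq2r-3$. For $r=7/3$, the optimal degree is $7$, while the motif of~\cite[Corollary~3.4]{CGV2} has $56$ edges.
\item If $r$ is irrational, then every bounded degree fails at $\lambda=n^{o(1)}\lambda_c$. So the bounded-degree result of~\cite{CGV2} extends to no irrational exponent.
\item If $r$ has irrationality exponent $2$, as almost every $r$ does, then $D^*=\epsilon^{-1/2+o(1)}$. The lower bound comes from $|r-d/h|\geq h^{-2-o(1)}$. The upper bound comes from the continued fraction convergents of $r$, whose denominators satisfy $h_{i+1}=h_i^{1+o(1)}$.
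\end{itemize}

\section{Proof of Propositions~\ref{prop:hub} and~\ref{prop:variance}}\label{sec:proof:upper}

\subsection{Proof of Proposition~\ref{prop:hub}}

(a) If $H\not\subseteq B$, no column node qualifies. Otherwise, split $B\setminus H$ into maximal intervals $\{u_{s+1},\dots,u_t\}$ of the chain. Such an interval carries $t-s-1$ links and $F_t-F_s$ fasteners, and
\[
F_t-F_s\le(\rho-1)(t-s)+1+\rho(j-2)\one{s=0}.
\]
Summing over the intervals gives at most $\rho|B\setminus H|+\rho(j-2)=\rho|B|$ column nodes.

(b) Let $B_1,\dots,B_{c'}$ be the sets of row nodes of these $c'$ components, and let $B_0$ be the set of the remaining free row nodes. A column node that is not incident to $C$ has all its neighbors in $B_0\cup\{v_1,v_2\}$, or all of them in one $B_i$ with $i\geq1$. In the second case it is a link, and $B_i$ carries at most $|B_i|-1$ links. With (a), the number of column nodes not incident to $C$ is at most
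\[
\rho|B_0|+\rho\sum_{i=1}^{c'}(|B_i|-1)=\rho M-\rho c' .
\]
There are $\rho M$ column nodes in total, which proves the claim. \qed

\subsection{A general variance bound}

For a motif $G$ and $U\subseteq V^\circ$, let $E_U$ be the set of edges with both endpoints in $U\cup\{v_1,v_2\}$. For $C\subseteq E$, let $c(C)$ be the number of components of $(V,E\setminus C)$ that contain no root. The next lemma is a version, with unequal pools, of the second moment computation in~\cite{CGV2}.

\begin{lemma}\label{lem:variance}
For every motif with non-adjacent roots,
\begin{equation}\label{eq:variance}
\frac{\var_=(P_G)\vee\var_{\neq}(P_G)}{\mu_G^2}\le\sum_{\emptyset\neq U\subseteq V^\circ}\ \sum_{C\subseteq E_U}\Big(\prod_{v\in U}\frac{K}{|I_v|}\Big)\,\lambda^{-|E_U|}\Big(\frac q\lambda\Big)^{|C|}K^{c(C)} .
\end{equation}
\end{lemma}

\begin{proof}
By symmetry of the labels, we may condition on $(z_1,z_2)$. Write $P_\pi$ for the term of $P_G$ indexed by $\pi$. Take two maps $\pi,\pi'$, and let $U$ be the set of free nodes on which they agree. The pools are disjoint, so the two copies of $G$ share exactly the nodes $\pi(U)\cup\{1,2\}$ and the edges $\pi(E_U)$. If $U=\emptyset$, then $P_\pi$ and $P_{\pi'}$ are independent. Otherwise their covariance is at most $\bbE[P_\pi P_{\pi'}]$, since their means are non-negative.

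On the shared edges, we use $\bbE[Y_e^2|z]\le q+\lambda\one{e\text{ is internal}}$ and expand the product. This gives
\[
\bbE[P_\pi P_{\pi'}]\le\sum_{C\subseteq E_U}q^{|C|}\lambda^{2|E|-|E_U|-|C|}\ \bbP(\text{all the edges of }G_C\text{ are internal}),
\]
where $G_C$ is the union of the two copies, with the edges $\pi(C)$ deleted.

Since $G$ is connected, each node of the second copy is joined to the first copy by a path of unshared edges. So each component of $G_C$ contains the image under $\pi$ of a component of $(V,E\setminus C)$. Hence $G_C$ has at most $c(C)$ components avoiding $\{1,2\}$. It has $2|V^\circ|-|U|$ nodes outside $\{1,2\}$, so the probability above is at most $K^{-2|V^\circ|+|U|+c(C)}$. Finally, at most $\prod_{v\in V^\circ}|I_v|^2/\prod_{v\in U}|I_v|$ pairs $(\pi,\pi')$ correspond to a given $U$. Summing and dividing by $\mu_G^2$ gives~\eqref{eq:variance}.
\end{proof}

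\subsection{Proof of Proposition~\ref{prop:variance}}

We bound the right-hand side of~\eqref{eq:variance}, which is non-decreasing in $q$. If $mnq^2<1$, we replace $q$ by $(mn)^{-1/2}$ and change $r$ accordingly. By Lemma~\ref{lem:facts}(b), this does not affect the assumption on $\lambda$. So we may assume that $mnq^2\geq1$.

Write $\lambda_0=\lambda_c(m)=\lambda_j$ and $Q=Q_j$. Split each $U\subseteq V^\circ$ into its row nodes $U_{\rm row}$ and its column nodes $U_{\rm col}$. For $C\subseteq E_U$, set
\[
\Phi(U,C)=\Big(\frac Km\Big)^{|U_{\rm row}|}\Big(\frac Kn\Big)^{|U_{\rm col}|}\lambda_0^{-|E_U|}\Big(\frac q{\lambda_0}\Big)^{|C|}K^{c(C)} .
\]

\begin{lemma}\label{lem:phi}
We have $\Phi(U,C)\le\ee^{|U|}$.
\end{lemma}

Let us first deduce the proposition. Let $U'$ be the set of nodes of $U$ that are incident to $E_U$. Then $E_{U'}=E_U$ and $|U'|\le2|E_U|$. Since $\lambda\le1$, the assumption gives $K/n\le K/m\le1/\Gamma$. It also gives $\lambda\geq\Gamma\lambda_0$. So the term $(U,C)$ of~\eqref{eq:variance} is at most
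\[
L^{|U|}\,\Gamma^{-|U\setminus U'|}\,\Gamma^{-|E_U|}\,\Phi(U',C)\le\big(\ee L/\sqrt\Gamma\big)^{|U|}.
\]
There are at most $|V^\circ|^s$ sets $U$ of size $s$, and at most $2^{js}$ sets $C$ for each of them. The sum is therefore at most $\sum_{s\geq1}17^{-s}=1/16$, as required.

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
For $y\in U_{\rm col}$, let $d_y$ and $k_y$ be the numbers of edges at $y$ that lie in $E_U$ and in $C$. Then $k_y\le d_y\le j$. Let $c'$ be as in Proposition~\ref{prop:hub}(b). A component with no row node is a single column node with $k_y=j$. Every edge has exactly one column endpoint, so
\[
\Phi(U,C)=\Big(\frac Km\Big)^{|U_{\rm row}|}K^{c'}\prod_{y\in U_{\rm col}}f_yg_y,\qquad f_y=\frac{K}{n\lambda_0^{d_y}},\qquad g_y=\Big(\frac q{\lambda_0}\Big)^{k_y}K^{\one{k_y=j}} .
\]
Recall that $\lambda_0\geq\lambda_c=(K/n)^{1/r}\geq q$. If $d_y<j$, then $d_y\le r$, and so $f_y\le1$. If $k_y<j$, then $g_y\le1$.

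\medskip
\noindent\textbf{Case A: $j\le r$.} If $d_y=j$, then $f_y=Q^{-1/2}\le1$ by~\eqref{eq:lj}. If moreover $k_y=j$, then $g_y=Q^{1/2}$. Thus $f_yg_y\le1$ for every $y$. Proposition~\ref{prop:hub}(b) gives $c'\le|U_{\rm col}|/\rho$. As $\rho\geq\log K$, we get $\Phi(U,C)\le K^{c'}\le\ee^{|U_{\rm col}|}$.

\medskip
\noindent\textbf{Case B: $j>r$.} Here $1/m\le Q<1$. If $d_y=j$, then $f_y=Q^{-(1-\chi)}$. By Proposition~\ref{prop:hub}(a), this happens for at most $\rho|U_{\rm row}|$ nodes $y$.

We claim that $g_y\le Q^\chi$ whenever $k_y\geq1$. By~\eqref{eq:lj}, we have $K(q/\lambda_0)^j=Q^\chi$, which settles the case $k_y=j$. For $1\le k_y<j$, we have $g_y\le q/\lambda_0$, so it suffices to show that $(\lambda_0/q)^{j-1}\le K$.
\begin{itemize}
\item If $j=2$, then $(\lambda_0/q)^2=KQ^{-\chi}\le Km^\chi=K^2$.
\item If $j\geq3$, then $\lambda_0\le\lambda_{j-1}$ by the choice of $j$. Hence $(\lambda_0/q)^{j-1}\le KQ_{j-1}^{-1/2}\le K$.
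\end{itemize}
By Proposition~\ref{prop:hub}(b), at least $\rho c'$ nodes have $k_y\geq1$. Using $K=m^\chi$, we obtain
\[
\Phi(U,C)\le(mQ^\rho)^{\chi c'-(1-\chi)|U_{\rm row}|}.
\]
Finally, $mQ^\rho=Q^{\rho-\rho_0}$ lies in $[\ee^{-1},1]$, because $0<\rho-\rho_0\le1/\log n$ and $Q\geq1/n$. So $\Phi(U,C)\le\ee^{|U_{\rm row}|}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:certificate} and Theorem~\ref{thm:lower}}\label{sec:proof:lower}

\subsection{Notation and preliminaries}

The letters $\alpha,\beta,\gamma$ denote sets of pairs of $[n]$, seen as graphs with roots $1$ and $2$. We write $Y^{*\alpha}=\prod_{e\in\alpha}Y_e^*$. Let $\rk(\gamma)$ be the number of edges in a spanning forest of the multigraph obtained from $\gamma$ by identifying $1$ and $2$. Introduce the random-cluster weights
\[
w(\gamma)=\Big(\frac\lambda q\Big)^{|\gamma|}K^{-\rk(\gamma)},\qquad a(\gamma)=w(\gamma)\one{\gamma\text{ connects }1\text{ to }2},\qquad Z(\alpha)=\sum_{\gamma\subseteq\alpha}w(\gamma).
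\]
The function $\rk$ is a matroid rank function, so it is submodular. Hence
\begin{equation}\label{eq:supermod}
w(\beta)\,w(\gamma)\le w(\beta\cup\gamma)\,w(\beta\cap\gamma).
\end{equation}

Under $\bbP_=$, all the edges of $\gamma$ are internal with probability $K^{-\rk(\gamma)}$. Under $\bbP_{\neq}$, this probability is the same if $\gamma$ does not connect $1$ to $2$, and it is zero otherwise. Expanding $\prod_{e\in\alpha}p_e$ gives
\begin{equation}\label{eq:moments}
\bbE_=Y^{*\alpha}=q^{|\alpha|}Z(\alpha),\qquad \bbE_=Y^{*\alpha}-\bbE_{\neq}Y^{*\alpha}=\phi(\alpha)\,\bbE_=Y^{*\alpha},\qquad\text{where }\phi(\alpha)=\frac{\sum_{\gamma\subseteq\alpha}a(\gamma)}{Z(\alpha)}.
\end{equation}
The coefficients of our certificate are the M\"obius transform of $\phi$:
\[
\kappa_\alpha=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\phi(\beta),\qquad\text{so that}\qquad\sum_{\beta\subseteq\alpha}\kappa_\beta=\phi(\alpha).
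\]

\begin{lemma}\label{lem:kappa}
We have $\kappa_\alpha=0$ unless $\alpha$ is a reduced motif with roots $1$ and $2$. Moreover,
\[
|\kappa_\alpha|\le|\alpha|^{|\alpha|}\,\frac{w(\alpha)}{Z(\alpha)} .
\]
\end{lemma}

\begin{proof}
If $\alpha$ does not connect $1$ to $2$, then $\phi$ vanishes on all the subsets of $\alpha$, and $\kappa_\alpha=0$. In particular $\kappa_\emptyset=0$. Suppose that $\alpha$ connects $1$ to $2$ but is not a reduced motif. Then it has a component with no root, or a free node of degree one. Let $\alpha'$ be this component, or the single edge at this node. For $\gamma\subseteq\alpha$, we have
\[
w(\gamma)=w(\gamma\cap\alpha')\,w(\gamma\setminus\alpha'),\qquad a(\gamma)=w(\gamma\cap\alpha')\,a(\gamma\setminus\alpha').
\]
So $\phi(\beta)=\phi(\beta\setminus\alpha')$ for all $\beta\subseteq\alpha$, and the alternating sum $\kappa_\alpha$ vanishes.

We turn to the bound. For every $\alpha$, we have $\sum_{\beta,\gamma\subseteq\alpha}\kappa_\beta w(\gamma)=\sum_{\gamma\subseteq\alpha}a(\gamma)$. Group the left-hand side according to $\beta\cup\gamma$. M\"obius inversion then gives $\sum_{\beta\cup\gamma=\alpha}\kappa_\beta w(\gamma)=a(\alpha)$. Isolating the terms with $\beta=\alpha$, we get
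\[
\kappa_\alpha Z(\alpha)=a(\alpha)-\sum_{\emptyset\neq\beta\subsetneq\alpha}\kappa_\beta\sum_{\gamma:\,\beta\cup\gamma=\alpha}w(\gamma).
\]
In the inner sum, $\beta\cap\gamma$ runs exactly once through the subsets of $\beta$. By~\eqref{eq:supermod}, this sum is at most $w(\alpha)Z(\beta)/w(\beta)$. The numbers $\sigma_\alpha=|\kappa_\alpha|Z(\alpha)/w(\alpha)$ thus satisfy
\[
\sigma_\alpha\le1+\sum_{\emptyset\neq\beta\subsetneq\alpha}\sigma_\beta .
\]
The number of ordered partitions of $\alpha$ satisfies this recursion with equality, and it is at most $|\alpha|^{|\alpha|}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:certificate}}

\noindent\textbf{Step 1: the certificate.} Define the following functions of $(Y^*,z)$:
\[
\psi_\beta=\prod_{e\in\beta}\frac{Y_e^*-p_e}{1-p_e},\qquad \Psi=\sum_{\beta\subseteq\Omega,\ |\beta|\le D}\kappa_\beta\,\psi_\beta .
\]
The entries are independent given $z$, so
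\[
\bbE[Y^{*\alpha}\psi_\beta|z]=\one{\beta\subseteq\alpha}\prod_{e\in\alpha}p_e,\qquad
\bbE[\psi_\alpha\psi_\beta|z]=\one{\alpha=\beta}\prod_{e\in\alpha}\frac{p_e}{1-p_e}.
\]
For $\alpha\subseteq\Omega$ with $|\alpha|\le D$, the first identity and~\eqref{eq:moments} give
\[
\bbE_=[Y^{*\alpha}\Psi]=\phi(\alpha)\,\bbE_=Y^{*\alpha}=\bbE_=Y^{*\alpha}-\bbE_{\neq}Y^{*\alpha}.
\]
These monomials span the polynomials $f$ in the definition of $\Sep_D(\Omega)$, and $\bbE_=\Psi=\kappa_\emptyset=0$. Hence $\bbE_=f-\bbE_{\neq}f=\mathrm{cov}_=(f,\Psi)$ for all such $f$. We now use the Cauchy--Schwarz inequality, the second identity with $p_e\le1/2$, and Lemma~\ref{lem:kappa}:
\begin{equation}\label{eq:norm}
\Sep_D(\Omega)^2\le\bbE_=\Psi^2\le\sum_\alpha\kappa_\alpha^2\,(2q)^{|\alpha|}Z(\alpha)\le\sum_\alpha(2D^2q)^{|\alpha|}\,\frac{w(\alpha)^2}{Z(\alpha)} .
\end{equation}
The sums are over the reduced motifs $\alpha\subseteq\Omega$ with roots $1,2$ and at most $D$ edges.

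\medskip
\noindent\textbf{Step 2: lower bound on $Z(\alpha)$.} Identify such an $\alpha$ with its representative $G\in\mathcal G_D$. For $\tau\in[1,2]$, let $\gamma_\tau=\{e\in E:t_e\le\tau\}$. Every free node covered by $\gamma_\tau$ has $t_v\le\tau$, so $\rk(\gamma_\tau)\le|\{v\in V^\circ:t_v\le\tau\}|$. Therefore
\[
\log Z(\alpha)\geq\int_1^2\log w(\gamma_\tau)\,d\tau\geq\sum_{e\in E}(2-t_e)\log\frac\lambda q-\sum_{v\in V^\circ}(2-t_v)\log K .
\]
Since $\alpha$ is connected, $\rk(\alpha)=|V^\circ|$. It follows that
\[
\frac{w(\alpha)^2}{Z(\alpha)}\le\prod_{v\in V^\circ}K^{-t_v}\prod_{e\in E}\Big(\frac\lambda q\Big)^{t_e}.
\]
At most $N_\Omega(G)$ sets $\alpha$ correspond to $G$, so~\eqref{eq:norm} implies~\eqref{eq:master}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We need to count the copies of a motif in an arbitrary design. The next lemma is a form of the extremal bound of Janson, Oleszkiewicz and Ruci\'nski~\cite{JOR}, which builds on work of Alon~\cite{Alon}. We include a short proof.

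\begin{lemma}\label{lem:count}
For every motif $G$, there are numbers $x_v\in\{0,1,2\}$, $v\in V^\circ$, such that $x_u+x_v\geq2$ for all adjacent free nodes $u,v$, and such that every design with $|\Omega|\le mn$ satisfies
\[
N_\Omega(G)\le2^{|V^\circ|}\prod_{v\in V^\circ}n\Big(\frac mn\Big)^{x_v/2}.
\]
\end{lemma}

\begin{proof}
Form a bipartite graph with two copies $v^+,v^-$ of each free node, and with the two edges $u^+v^-$ and $v^+u^-$ for each edge $uv$ between free nodes. By K\"onig's theorem, it has a matching and a vertex cover of the same size $\nu\le|V^\circ|$. Let $x_v$ be the number of copies of $v$ in the cover. Then $\sum_vx_v=\nu$, and $x_u+x_v\geq2$ for adjacent $u,v$.

Read each edge $u^+v^-$ of the matching as an arc from $u$ to $v$. These $\nu$ arcs split $V^\circ$ into directed cycles of length at least $2$ and $|V^\circ|-\nu$ directed paths, possibly of length $0$. Let $A$ be the adjacency matrix of $\Omega$, so that $\|A\|_F^2\le2mn$. A cycle with $s$ arcs has at most $\mathrm{tr}(A^s)\le\|A\|_F^s$ images in $\Omega$. A path with $s$ arcs has at most $\mathbf 1^\top A^s\mathbf 1\le n\|A\|_F^s$ images. So $N_\Omega(G)\le n^{|V^\circ|-\nu}(2mn)^{\nu/2}$, which implies the claim.
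\end{proof}

Write $\lambda_0=\lambda_c(m)$ and $\epsilon=\lambda/\lambda_0\le1$. Recall that $\bar t=\log_K\sqrt{mn}$, and note that $1\le1/\chi\le\bar t\le2$. Fix $G\in\mathcal G_D$, take $(x_v)$ from Lemma~\ref{lem:count}, and choose
\[
t_v=\begin{cases}
1/\chi&\text{if }x_v=2,\\
\bar t&\text{if }x_v=1,\\
1/\chi&\text{if }x_v=0\text{ and }\deg(v)>r,\\
2&\text{if }x_v=0\text{ and }\deg(v)\le r.
\end{cases}
\]
Since $t_e\geq1$ and $|V^\circ|\le|E|$, the term of $G$ in~\eqref{eq:master} is at most
\[
(4D^2\epsilon)^{|E|}\ \prod_{v\in V^\circ}n\Big(\frac mn\Big)^{x_v/2}K^{-t_v}\ \prod_{e\in E}q\Big(\frac{\lambda_0}q\Big)^{t_e}.
\]
We split the last two products into factors that are all at most $1$.

\smallskip
\noindent\emph{Nodes with $x_v\geq1$.} Their factor equals $1$, because $K^{1/\chi}=m$ and $K^{\bar t}=\sqrt{mn}$.

\smallskip
\noindent\emph{Nodes with $x_v=0$, together with their edges.} Each neighbor of such a node is a root or a node $u$ with $x_u=2$. So no edge is counted twice, and $t_e=t_v$ on every edge at $v$. The degree $j$ of $v$ is at least $2$, because $G$ is reduced. Hence $\lambda_0\le\lambda_j$, and the joint factor is at most
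\[
nK^{-t_v}q^j\Big(\frac{\lambda_j}{q}\Big)^{jt_v}=Q_j\Big(\frac{n\lambda_j^{\,j}}{KQ_j}\Big)^{t_v}.
\]
By~\eqref{eq:lj}, this equals $Q_j(Q_j^{-1/2})^2=1$ if $j\le r$, and $Q_j(Q_j^{-\chi})^{1/\chi}=1$ if $j>r$.

\smallskip
\noindent\emph{Remaining edges.} They have $t_e\le\bar t$. Since $\lambda_0\geq q$, their factor is at most $1$ by Lemma~\ref{lem:facts}(c).

\smallskip
A motif with $d$ edges has at most $d+1$ nodes. So $\mathcal G_D$ contains at most $\binom{d(d+1)/2}{d}\le(3d)^d$ motifs with $d$ edges. As $12D^3\epsilon\le\delta/2\le1/2$, we conclude that
\[
\Sep_D(\Omega)^2\le\sum_{d=1}^D(12D^3\epsilon)^d\le\delta .
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:degree}}\label{sec:proof:degree}

For a fixed $\rho>0$, set
\[
A_\rho=\frac{n\lambda^\rho}{K}=n^{b(r_+-\rho)+o(1)},\qquad B_\rho=\frac{n\lambda^{2\rho}}{K^2q^\rho}=n^{(1/r-2b)(\rho-r_-)+o(1)},
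\]
and note that $1/r-2b>0$.

\subsection{Degrees below $D^*$ fail}

For fixed $D$, the sum~\eqref{eq:master} has a bounded number of terms. We show that each of them tends to $0$. The motif made of the single edge $v_1v_2$ contributes $2D^2\lambda=o(1)$.

Let $G\in\mathcal G_D$ have $h\geq1$ free nodes, and $d$ edges other than $v_1v_2$. Then $d<\binom{h+2}2$. The free nodes have degree at least $2$, and one of them is adjacent to a root. So $2d\geq2h+1$, that is, $d>h$. Since $d<D^*$ and $r_\pm$ are irrational, the ratio $\rho=d/h$ lies outside $[r_-,r_+]$.

We have $N_\Omega(G)\le n^h$, and the edge $v_1v_2$, if present, contributes a factor $\lambda\le1$. If $\rho>r_+$, take $t_v=1$ for all free nodes. The term of $G$ is then $O(A_\rho^h)=o(1)$. If $\rho<r_-$, take $t_v=2$ for all free nodes. The term of $G$ is then $O(B_\rho^h)=o(1)$. This proves (a).

\subsection{Degree $D^*$ succeeds}

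A multigraph with $h+1$ nodes and $d$ edges is \emph{strongly balanced} if every non-empty set $S$ of nodes spans at most $(d/h)(|S|-1)$ edges. Ruci\'nski and Vince~\cite{RV} proved that a simple strongly balanced graph exists whenever $1\le h\le d\le\binom{h+1}2$. Balanced graphs were used in~\cite{DMW} to detect a planted dense subgraph. We need a version with two roots.

\begin{lemma}\label{lem:balanced}
Let $1\le h<d<\binom{h+2}2$ and $\rho=d/h$. There is a motif with non-adjacent roots, $h$ free nodes and $d$ edges, such that $|E_U|\le\rho|U|$ for all $U\subseteq V^\circ$, and $|C|\geq\rho\,c(C)$ for all $C\subseteq E$.
\end{lemma}

\begin{proof}
It is enough to find a motif with non-adjacent roots that becomes strongly balanced when the roots are identified. The first property is then immediate. For the second, deleting $C$ leaves $c(C)+1$ components in the identified graph. Together they span at most $\rho(h-c(C))=d-\rho\,c(C)$ edges.

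Suppose that $d\le\binom{h+1}2$, and take the graph given by~\cite{RV}. It is connected, since otherwise it would have at most $\rho(h-1)$ edges. It contains a cycle, since $d>h$. Split a node of this cycle into $v_1$ and $v_2$, giving one edge of the cycle to $v_2$ and all the other edges of that node to $v_1$. The result is connected, and it is the required motif.

Otherwise $d=\binom{h+1}2+s$ with $1\le s\le h$. Take a clique on $V^\circ\cup\{v_1\}$, and join $v_2$ to $s$ free nodes. After identification, a set of $u+1$ nodes spans at most $\binom{u+1}2+\min(u,s)$ edges. So we need
\[
\min(1,s/u)-s/h\le(h-u)/2\qquad\text{for }1\le u\le h .
\]
This is clear for $u\le h-2$ and for $u=h$. For $u=h-1\geq1$, the left-hand side is at most $1/h\le1/2$.
\end{proof}

Apply the lemma with $d=D^*$ and a corresponding $h$, so that $r_-<\rho<r_+$. Take pools of size at least $n/L$, with $L=O(\log n)$. If $C\subseteq E_U$, then each component counted by $c(C)$ contains an endpoint of an edge of $C$. This endpoint lies in $U$, so $c(C)\le|U|$. For large $n$ we have $q\le\lambda\le1$, and the term $(U,C)$ of~\eqref{eq:variance} is at most
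\[
\Big(\frac{L}{A_\rho}\Big)^{|U|}\Big(\frac{Kq^\rho}{\lambda^\rho}\Big)^{c(C)}=\Big(\frac{L}{A_\rho}\Big)^{|U|}\Big(\frac{A_\rho}{B_\rho}\Big)^{c(C)}\le\Big(\frac{L}{\min(A_\rho,B_\rho)}\Big)^{|U|}=o(1).
\]
The number of terms is bounded, so both variances are $o(\mu_G^2)$. The majority vote in the proof of Theorem~\ref{thm:upper}, run with this motif and $m=n$, then recovers the partition. This proves (b). \qed

\end{document}
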